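\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Quantized rates]{Quantized rates in an insurance risk and a queueing/inventory model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Cram\'er--Lundberg model with claim rate $\lambda$, unit premium rate and load below one, in which bankruptcy occurs at rate $\omega(x)$ when the deficit is $x$. For $\exp(\mu)$ claims and $\omega(x)=ax$, the companion queueing/inventory model is known to be solved by a Hermite polynomial when $\lambda\mu/a$ is an integer. We explain this integer through the defective distribution of the time to recover, without bankruptcy, from a deficit of one claim.

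First let the claims be $\exp(\mu)$. For nondecreasing $\omega$, a recovery distribution with a rational transform of degree $K$ forces $\omega(x)=\lambda\mu x/K+O(1)$, and an infinite mixture of exponentials forces $\omega(x)=o(x)$. A mixture of exactly $K$ exponentials occurs if and only if $\lambda+\mu+\omega$ is the velocity of the first particle of a $K$-particle Toda chain pushed by the constant force $\lambda\mu$.

Next let $\omega(x)=ax$, with general claims. The transform is then rational if and only if the claim density is $(a/\lambda)\sum_{j=1}^K e^{-\mu_jx}$. When the $\mu_j$ are real, they define $K$ claim types, and the bankruptcy time from nonnegative capital is distributed as the first time at which two claims of the same type are unpaid.

\medskip\noindent
Keywords: $M/G/1$ queue, Omega model, inventory, busy period, mixture of exponentials, Hermite polynomial, Toda chain.

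\medskip\noindent
2020 Mathematics Subject Classification: 60K25, 91G05, 90B22, 37K60.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the two models of Boxma, Essifi and Janssen \cite{BEJ}. In the insurance risk model, which goes back to \cite{AGS,AL}, a company stays in business when its surplus is negative, but fails at rate $\omega(x)$ while its deficit is $x$. In the queueing/inventory model, an $M/G/1$ server without customers produces to stock, and a stock of size $x$ is cleared at rate $\omega(x)$.

Take arrival rate $\lambda$, $\exp(\mu)$ service requirements and $\omega(x)=ax$. The steady-state inventory density is then a Gaussian factor times a Kummer function. If $\sigma=\lambda\mu/a$ is an integer, the Kummer function becomes a Hermite polynomial of degree $\sigma$ \cite{ABEK,BEJ}. In those papers the integer values arise as a special case of a differential equation. We ask whether something happens to the \emph{process} at these values, what $\sigma$ counts, and which other rates and claim size distributions behave in the same way.

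The answer lies in the time which the company needs to recover from a deficit of one claim. Without bankruptcy this is an $M/G/1$ busy period. Keilson \cite{Kei} showed that the busy period is a mixture of exponentials whenever the service time is. For the $M/M/1$ queue the mixture is continuous. We shall see that a linear bankruptcy rate destroys the mixture property unless $\sigma$ is an integer, in which case exactly $\sigma$ exponentials remain.

For general $\omega$, passage time transforms are characterized by Volterra equations; see Li and Palmowski \cite{LP}, Vidmar \cite{Vid} and Noba and P\'erez \cite{NP}. Several particular rates are solved in \cite{AL,LP}. For linear $\omega$, the transform of the recovery time is the joint transform of the length and the area of a busy period. Borovkov, Boxma and Palmowski \cite{BBP} expressed the transform of the $M/M/1$ area in Whittaker functions, and Glynn, Jacobovic and Mandjes \cite{GJM} obtained the joint moments for general service times. These papers compute or characterize transforms and moments. We know of no earlier classification of the models in which the recovery distribution has a rational transform or is a mixture of exponentials.

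Our contributions are as follows.
\begin{enumerate}
\item[(i)] For exponential claims and nondecreasing $\omega$, we prove that either property forces $\omega(x)/x$ to converge to one of the values $\lambda\mu$, $\lambda\mu/2$, $\lambda\mu/3,\dots$ or to $0$.
\item[(ii)] For exponential claims, we find all rates which give a mixture of $K$ exponentials. They come from a Toda chain of $K$ unit masses under the constant force $\lambda\mu$. The Hermite case is the rigid motion of this chain, so that $\sigma=\lambda\mu/a$ is force divided by acceleration: it counts the particles.
\item[(iii)] For $\omega(x)=ax$, we find all claim size distributions which give a rational transform. They are exactly those for which a polynomial replaces the Hermite polynomial in the inventory density. We also find all mixtures of exponentials for which Keilson's conclusion remains true.
\item[(iv)] For the hyperexponential claims found in (iii), we show that the linear rate can be replaced by an exclusion rule without changing the law of the bankruptcy time.
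\end{enumerate}

The algebra behind (ii) is classical. The link between the finite Toda chain and rational functions is due to Moser \cite{Mos}. Spectral data of chains with a driven or unrestricted end are studied in \cite{DKV,PSZ}, and another forced open chain in \cite{DLSTT}. Our chain is the one-variable form of the quasi-cyclic Laplace chains which Novikov and Veselov \cite{NV} used to build solvable magnetic Schr\"odinger operators; its periodic solutions for $K=2$ also appear there. What we add in (ii) is the connection with the risk model and the proof that no other rate gives a finite mixture.

Section~\ref{s:model} describes the models and Section~\ref{s:eq} gives the equation which they share. Section~\ref{s:exp} treats exponential claims, and Section~\ref{s:lin} the linear rate. The exclusion rule is derived in Section~\ref{s:direct}. An oscillation estimate needed for (i) is proved in the appendix.

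\section{Model description}\label{s:model}

Both models are driven by a compound Poisson process $S_t$ with rate $\lambda>0$ and strictly positive jumps. A generic jump is denoted by $B$, and its Laplace--Stieltjes transform (LST) by $\beta$. We assume throughout that $\rho=\lambda\E B<1$. A \emph{rate} is a measurable, locally bounded function $\omega:[0,\infty)\to[0,\infty)$. Rates which agree almost everywhere define the same model.

\subsection{Queueing/inventory model}
The inventory grows at unit speed and decreases by the jumps of $S$. A negative inventory represents unfinished work. At level $x>0$ the inventory is reset to zero with intensity $\omega(x)$. Whenever the steady state exists, $v_-(x)$ denotes its density at inventory level $x>0$.

\subsection{Insurance risk model}
The deficit, that is, minus the surplus, is $D_t=D_0-t+S_t$. Bankruptcy occurs with intensity $\omega(D_t)$ while $D_t>0$. Let $u_-(x)$ be the probability of never going bankrupt when $D_0=x\ge0$.

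For $D_0=x\ge0$, the time $\tau=\inf\{t\ge0:D_t=0\}$ is almost surely finite. For $\re q\ge0$ put
\begin{equation}\label{e:def}
h_q(x)=\E_x\exp\Big(-q\tau-\int_0^\tau\omega(D_t)\,dt\Big),\qquad \gamma(q)=\E\,h_q(B).
\end{equation}
Thus $\gamma$ is the LST of the \emph{recovery distribution}: the law of $\tau$ on the event of no bankruptcy before $\tau$, when the initial deficit is one claim. For exponential claims, every period of negative surplus caused by a claim starts with such a deficit. Note that $\gamma(q)>0$ for $q\ge0$, and $\gamma(q)\to0$ as $q\to\infty$.

We call the LST $g$ of a finite measure a \emph{mixture of exponentials} if
\begin{equation}\label{e:mix}
g(q)=\int_{(0,\infty)}\frac{m(dr)}{q+r}
\end{equation}
for a positive measure $m$. It is a mixture of $K$ exponentials if the support of $m$ has exactly $K$ points, and an infinite mixture if the support is infinite. The \emph{degree} of a rational $\gamma$ is the degree of its denominator in lowest terms. Every phase-type distribution has a rational LST.

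\section{Main equations}\label{s:eq}

Write $k(x)=\int_0^x(q+\lambda+\omega(y))\,dy$.

\begin{lemma}\label{l:main}
Let $\re q\ge0$. The function $h_q$ is a bounded, locally absolutely continuous solution of
\begin{equation}\label{e:main}
f'(x)=-(q+\lambda+\omega(x))f(x)+\lambda\E f(x+B)\quad\text{for almost all }x>0.
\end{equation}
Every such solution on $[0,\infty)$ equals $f(0)h_q$.
\end{lemma}

\begin{proof}
Conditioning on the first claim gives
\[
h_q(x)=e^{-k(x)}+\lambda\int_0^xe^{k(y)-k(x)}\,\E h_q(y+B)\,dy,
\]
which proves the first assertion. For a solution $f$, consider
\[
f(D_{t\wedge\tau})\exp\Big(-\int_0^{t\wedge\tau}(q+\omega(D_s))\,ds\Big).
\]
By the chain rule and \eqref{e:main}, its drift between claims is minus the compensator of its jumps. It is therefore a bounded martingale, and $t\to\infty$ gives $f(x)=f(0)h_q(x)$.
\end{proof}

The level crossing equation for the inventory \cite[Section 3.1]{BEJ} reads
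\[
v_-(x)=\lambda\,\E\int_x^{x+B}v_-(y)\,dy+\int_x^\infty\omega(y)v_-(y)\,dy .
\]
Since $v_-$ is integrable and $\omega$ is locally bounded, the right-hand side is bounded. Differentiation gives \eqref{e:main} with $q=0$. In the insurance model, a surviving company has to pass through level zero. Hence
\begin{equation}\label{e:vu}
v_-(x)=v_-(0+)\,h_0(x),\qquad u_-(x)=u_-(0)\,h_0(x).
\end{equation}
Each formula for $h_0$ below thus applies to both models.

We shall also use the following fact about mixtures.

\begin{lemma}\label{l:mero}
If a mixture of exponentials $g$ extends meromorphically to $\mathbb C$, then $g(q)=\sum_jw_j/(q+r_j)$, where the $-r_j<0$ are its poles and the $w_j>0$ are their residues.
\end{lemma}

\begin{proof}
The extension agrees with \eqref{e:mix} off $(-\infty,0]$, so it is real on the real axis away from its poles. By Stieltjes inversion, $m$ is carried by the points $r_j$, and its mass at $r_j$ is the residue.
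\end{proof}

\section{Analysis for exponential claim sizes}\label{s:exp}

In this section $B$ is $\exp(\mu)$. Put
\[
\alpha=\lambda\mu,\qquad c(x)=\lambda+\mu+\omega(x).
\]

\subsection{A second order equation}
Equation \eqref{e:main} now reduces to
\begin{equation}\label{e:ode}
Y''-(q+c(x))Y'+\alpha Y=0 .
\end{equation}
Solutions are understood to have a locally absolutely continuous derivative and to satisfy \eqref{e:ode} almost everywhere. In this section and in the appendix, a prime denotes differentiation in $x$.

\begin{lemma}\label{l:ode}
Let $\re q\ge0$.
\begin{enumerate}
\item[(a)] $Y=h_qe^{k}$ solves \eqref{e:ode}, with $Y(0)=1$ and $Y'(0)=\lambda\gamma(q)$.
\item[(b)] If $Y$ solves \eqref{e:ode} and $Ye^{-k}$, $Y'e^{-k}$ are bounded, then $Y=Y(0)h_qe^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded continuous $f$, the function
\[
g(x)=\lambda\E f(x+B)=\alpha\int_x^\infty e^{-\mu(y-x)}f(y)\,dy
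\]
is the only bounded solution of $g'=\mu g-\alpha f$. So bounded solutions of \eqref{e:main} correspond to bounded solutions of the system
\[
f'=-k'f+g,\qquad g'=\mu g-\alpha f.
\]
Under $f=Ye^{-k}$, $g=Y'e^{-k}$ this system is \eqref{e:ode}. Now apply Lemma~\ref{l:main}.
\end{proof}

Let $\gamma_y$ be the transform \eqref{e:def} for the shifted rate $\omega(y+\cdot)$, and put $G(y,q)=\lambda\gamma_y(q)$. The deficit has no downward jumps, so the strong Markov property gives $\lambda\E h_q(y+B)=G(y,q)h_q(y)$. The solution in Lemma~\ref{l:ode}(a) therefore satisfies
\begin{equation}\label{e:G}
Y'(y)=G(y,q)Y(y),\qquad y\ge0 .
\end{equation}
If $\omega$ is nondecreasing, then $\omega(y+\cdot)\ge\omega(y)$. In that case $G(y,\cdot)$ is analytic for $\re q>-\omega(y)$, and positive at real points of this half-plane.

\subsection{Quantization of the slope}
The main step is a Liouville argument of Wiener--Hopf type. Probability gives a bound in one half-plane and the differential equation gives a bound in the other.

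\begin{lemma}\label{l:poly}
Let $\omega$ be any rate for which $\lambda\gamma=N/M$, with $N$ and $M$ coprime polynomials and $M$ monic of degree $K$. For $q\in\mathbb C$, let $P(\cdot,q)$ solve \eqref{e:ode} with $P(0,q)=M(q)$ and $P'(0,q)=N(q)$. Then
\[
P(x,q)=q^K+p_1(x)q^{K-1}+\dots+p_K(x).
\]
With $p_{K+1}=0$, the coefficients satisfy, almost everywhere,
\begin{equation}\label{e:coef}
p_1'=\alpha,\qquad c=p_1-\frac{p_2'}{\alpha},\qquad p_n''=p_{n+1}'+c\,p_n'-\alpha p_n\quad(2\le n\le K).
\end{equation}
\end{lemma}

\begin{proof}
Since $\gamma(\infty)=0$, we have $\deg N<K$. Fix $x$. The function $P(x,\cdot)$ is entire. For $\re q\ge0$, Lemma~\ref{l:ode}(a) gives
\begin{equation}\label{e:right}
P(x,q)=M(q)\,e^{qx}h_q(x)\exp\Big(\int_0^x(\lambda+\omega(y))\,dy\Big),
\end{equation}
and $|e^{qx}h_q(x)|\le1$ because $\tau\ge x$. For $\re q\le0$, Equation \eqref{e:ode} gives
\[
(|P|^2+|P'|^2)'\le(1+\alpha+2c)(|P|^2+|P'|^2).
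\]
By Gronwall's inequality and \eqref{e:right}, $|P(x,q)|\le C_x(1+|q|)^K$ in the whole plane. Liouville's theorem shows that $P(x,\cdot)$ is a polynomial of degree at most $K$.

Up to a null set, $\tau=x$ exactly when no claim arrives before time $x$. Hence $e^{qx}h_q(x)\to\exp(-\int_0^x(\lambda+\omega))$ as $q\to+\infty$, and \eqref{e:right} shows that $P(x,\cdot)$ is monic.

The $p_n$ are linear combinations of the values of $P$ at $K+1$ fixed real points $q$, so they are real and as regular as $P$. With $p_0=1$, comparison of coefficients in \eqref{e:ode} gives
\[
p_n''-p_{n+1}'-cp_n'+\alpha p_n=0,\qquad 0\le n\le K.
\]
The cases $n=0$ and $n=1$ yield the first two relations in \eqref{e:coef}.
\end{proof}

\begin{theorem}\label{t:slope}
Let the claims be $\exp(\mu)$ and let $\omega$ be nondecreasing.
\begin{enumerate}
\item[(a)] If $\gamma$ is rational of degree $K$, then $\omega(x)-\lambda\mu x/K$ is bounded.
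\item[(b)] If $\gamma$ is an infinite mixture of exponentials, then $\omega(x)/x\to0$ as $x\to\infty$.
\end{enumerate}
In particular, if $\gamma$ is a mixture of $K\in\{1,2,\dots,\infty\}$ exponentials, then
\[
\lim_{x\to\infty}\frac{\omega(x)}{x}=\frac{\lambda\mu}{K}.
\]
\end{theorem}

\begin{proof}
(a) Fix $x$, and let $P$ be as in Lemma~\ref{l:poly}. We confine the zeros of $P(x,\cdot)$ to a vertical strip whose width does not depend on $x$.

Since $M$ and $N$ have no common zero, $P$ and $P'$ never vanish together. By \eqref{e:G} and analytic continuation, $P'(x,q)=G(x,q)P(x,q)$ for $\re q>-\omega(x)$. So every zero of $P(x,\cdot)$ satisfies $-\re q\ge\omega(x)$.

Choose $R$ such that $|N(q)|<\sqrt\alpha\,|M(q)|$ for $|q|\ge R$. Suppose that
\[
-\re q>\max\{R,\;c(x)+2\sqrt\alpha\}.
\]
On $[0,x]$ consider $W=|P'|^2-\alpha|P|^2$. Then $W(0)<0$. Since $c$ is nondecreasing, almost everywhere on $[0,x]$ we have
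\begin{align*}
W'&=2(\re q+c)|P'|^2-4\alpha\re(\overline PP')\\
&\le2(\re q+c(x))|P'|^2+4\alpha|P||P'| .
\end{align*}
The last expression is continuous. At a zero of $W$ it equals
\[
2\big(\re q+c(x)+2\sqrt\alpha\big)|P'|^2<0.
\]
So $W$ would be strictly decreasing near its first zero, which is impossible. Hence $W(x)<0$, and $P(x,q)\ne0$.

Thus all $K$ zeros satisfy
\[
\omega(x)\le-\re q\le\omega(x)+C,\qquad C=R+\lambda+\mu+2\sqrt\alpha.
\]
Their sum is $-p_1(x)=-p_1(0)-\alpha x$. It follows that
\[
K\omega(x)\le p_1(0)+\alpha x\le K\omega(x)+KC .
\]

(b) We may assume that $\omega$ is unbounded. Let $\ell(r)$ be the length of the interval
\[
I_r=\{x\ge0:|c(x)-r|\le3\sqrt\alpha\}.
\]
Lemma~\ref{l:count} in the appendix shows that $\gamma$ is meromorphic in $\mathbb C$, with at most $3+\sqrt\alpha\,\ell(r)$ poles in $[-r,0]$. By Lemma~\ref{l:mero} it has infinitely many negative poles. Hence $\ell(r)\to\infty$ as $r\to\infty$.

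Fix $L>0$. For large $x$ and $r=c(x)+4\sqrt\alpha$, the interval $I_r$ lies to the right of $x$ and is longer than $L$. Therefore $c(x+L)\le c(x)+7\sqrt\alpha$. This gives $\limsup c(x)/x\le7\sqrt\alpha/L$, and $L$ is arbitrary.
\end{proof}

\subsection{The rates which give a finite mixture}
By a \emph{$K$-particle chain} we mean a real solution of
\begin{equation}\label{e:toda}
\begin{aligned}
c_n'&=\alpha_{n-1}-\alpha_n, &&1\le n\le K,\\
\alpha_n'&=\alpha_n(c_n-c_{n+1}),\quad\alpha_n>0, &&1\le n\le K-1,
\end{aligned}
\end{equation}
with $\alpha_0=\lambda\mu$ and $\alpha_K=0$. Read $x$ as time, and write $c_n=\xi_n'$ and $\alpha_n=e^{\xi_n-\xi_{n+1}}$. Then \eqref{e:toda} is Newton's law for $K$ unit masses at positions $\xi_n$. Neighbours repel each other exponentially, and the first particle is pushed with force $\lambda\mu$.

Let $J(x)$ be the symmetric tridiagonal matrix with diagonal $c_1,\dots,c_K$ and off-diagonal $\sqrt{\alpha_1},\dots,\sqrt{\alpha_{K-1}}$. We use a classical fact about such Jacobi matrices (see \cite{Mos}). The map $J\mapsto[(q+J)^{-1}]_{11}$ is a bijection onto the functions $\sum_{j=1}^Kw_j/(q+r_j)$ with distinct real $r_j$ and positive $w_j$ summing to one. The $r_j$ are the eigenvalues of $J$.

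\begin{lemma}\label{l:toda}
For any initial values, the chain exists for all $x\ge0$, and the functions $c_n(x)-\alpha x/K$ and $\alpha_n(x)$ are bounded. Moreover, $\Delta=\det(q+J(x))$ satisfies
\begin{equation}\label{e:det}
\Delta''-(q+c_1)\Delta'+\alpha\Delta=0,\qquad\frac{\Delta'}{\Delta}=\alpha\,[(q+J)^{-1}]_{11}.
\end{equation}
\end{lemma}

\begin{proof}
The mean velocity $\bar c=K^{-1}\sum c_n$ has derivative $\alpha/K$. Put $\bar\alpha_n=\alpha(1-n/K)$ and $d_n=\alpha_n-\bar\alpha_n$, so that $d_0=d_K=0$. Define the energy
\begin{equation}\label{e:energy}
\mathcal E=\frac12\sum_{n=1}^K(c_n-\bar c)^2+\sum_{n=1}^{K-1}\Big(\alpha_n-\bar\alpha_n-\bar\alpha_n\log\frac{\alpha_n}{\bar\alpha_n}\Big).
\end{equation}
Summation by parts gives
\[
\mathcal E'=\sum_{n=1}^K(c_n-\bar c)(d_{n-1}-d_n)+\sum_{n=1}^{K-1}d_n(c_n-c_{n+1})=0 .
\]
All terms in \eqref{e:energy} are nonnegative. Hence $c_n-\bar c$ and $\log\alpha_n$ (for $n<K$) stay bounded, which proves the first assertion.

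Let $\Delta_n$ be the determinant of the block of $q+J$ with indices $n+1,\dots,K$, with $\Delta_K=1$ and $\Delta_{K+1}=0$. Then $\Delta_0=\Delta$ and
\begin{equation}\label{e:rec}
\Delta_{n-1}=(q+c_n)\Delta_n-\alpha_n\Delta_{n+1},\qquad1\le n\le K.
\end{equation}
We claim that $\Delta_n'=\alpha_n\Delta_{n+1}$ for $0\le n\le K$. This is clear for $n=K$ and $n=K-1$. If it holds for $n$ and $n+1$, then differentiation of \eqref{e:rec} gives
\[
\Delta_{n-1}'=\alpha_{n-1}\Delta_n-\alpha_n\big[\Delta_n-(q+c_{n+1})\Delta_{n+1}+\alpha_{n+1}\Delta_{n+2}\big].
\]
The bracket vanishes by \eqref{e:rec}, and the claim follows. Consequently
\[
\Delta'=\alpha\Delta_1,\qquad \Delta''=\alpha\alpha_1\Delta_2=(q+c_1)\Delta'-\alpha\Delta.
\]
Cramer's rule gives the second identity in \eqref{e:det}.
\end{proof}

\begin{theorem}\label{t:toda}
Let the claims be $\exp(\mu)$, let $K\ge1$ be an integer, and let $\omega$ be a rate, not necessarily monotone. Then $\gamma$ is a mixture of $K$ exponentials if and only if
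\[
\omega=c_1-\lambda-\mu\quad\text{almost everywhere}
\]
for some $K$-particle chain. In that case $\gamma(q)=\mu\,[(q+J(0))^{-1}]_{11}$ and
\begin{equation}\label{e:htoda}
h_q(x)=\frac{\det(q+J(x))}{\det(q+J(0))}\exp\Big(-\int_0^x(q+\lambda+\omega(y))\,dy\Big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $c=c_1$, and let $\re q\ge0$. By Lemma~\ref{l:toda}, $\Delta$ solves \eqref{e:ode}, and $\Delta$ and $\Delta'$ grow at most polynomially in $x$. Lemma~\ref{l:ode}(b) gives $\Delta(x,q)=\Delta(0,q)h_q(x)e^{k(x)}$. By \eqref{e:rec}, $\Delta$ and $\Delta'=\alpha\Delta_1$ have no common zero, so $\Delta(0,q)\ne0$. This proves \eqref{e:htoda} and shows that the eigenvalues of $J(0)$ are positive. Finally, $\lambda\gamma(q)=\Delta'(0,q)/\Delta(0,q)$. By \eqref{e:det}, $\gamma$ is the stated mixture of $K$ exponentials.

Conversely, let $\gamma(q)=\sum_{j=1}^Kw_j/(q+r_j)$ with distinct $r_j$ and $w_j>0$. Apply Lemma~\ref{l:poly}. The coefficient of $q^{K-1}$ in $N$ is $p_1'(0)=\alpha$, so $\sum w_j=\mu$. Hence there is a Jacobi matrix $J(0)$ with $\gamma(q)=\mu[(q+J(0))^{-1}]_{11}$. Start a chain from $J(0)$. By \eqref{e:det}, $\Delta(0,\cdot)=M$ and $\Delta'(0,\cdot)=N$. Also by \eqref{e:det}, the coefficients of the monic polynomial $\Delta(x,\cdot)$ satisfy \eqref{e:coef} with $c_1$ in place of $c$.

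After elimination of $c$, the relations \eqref{e:coef} form an autonomous first order system for
\[
(p_1,\dots,p_K,p_2',\dots,p_K'),
\]
with a polynomial right-hand side. The coefficients of $P$ and of $\Delta$ solve this system with the same initial values, so they coincide. The middle relation in \eqref{e:coef} then gives $c=c_1$ almost everywhere.
\end{proof}

\begin{example}[Rigid motion]
Put $a=\lambda\mu/K$. The functions
\[
c_n(x)=\lambda+\mu+ax,\qquad\alpha_n=a(K-n)
\]
form a chain of zero energy, with $\omega(x)=ax$. Here \eqref{e:rec} is the recurrence of the Hermite polynomials $\mathit{He}_n$. By \eqref{e:vu} and \eqref{e:htoda},
\[
v_-(x)=\mathrm{const}\cdot e^{-\lambda x-ax^2/2}\,\mathit{He}_K\Big(\sqrt a\,x+\frac{\lambda+\mu}{\sqrt a}\Big).
\]
This is the formula of \cite{ABEK,BEJ}.
\end{example}

\begin{example}[Vibrating chains]
Let $K\ge2$. Take initial values with $c_1(0)>\lambda+\mu$ and
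\[
\mathcal E<\alpha-\bar\alpha_1-\bar\alpha_1\log(\alpha/\bar\alpha_1).
\]
Conservation of energy keeps $\alpha_1$ below $\alpha$. Hence $\omega=c_1-\lambda-\mu$ is positive and has derivative $\alpha-\alpha_1>0$. These initial values form a nonempty open set. Different initial values give different transforms $\gamma$, and hence different rates. So for every $K\ge2$ there is a $(2K-1)$-parameter family of strictly increasing rates whose recovery distribution is a mixture of $K$ exponentials.

For $K=2$ and $\mathcal E>0$, the pair $(c_1-c_2,\alpha_1)$ runs around a closed level curve of $\mathcal E$. The rate is then $\lambda\mu x/2$ plus a nonconstant periodic function.
\end{example}

\section{Analysis for $\omega(\cdot)$ linear}\label{s:lin}

Now let $\omega(x)=ax$ with $a>0$, and let $B$ be general. We first solve \eqref{e:main} by Laplace's classical contour method for equations with linear coefficients. The resulting formula serves only as a tool. It is the compound Poisson analogue of the Airy-type formulas for Brownian and stable areas \cite{KMM,Pro}.

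For $\re s\ge0$ put
\[
Q(s)=\exp\Big(\frac\lambda a\int_0^s\beta(u)\,du\Big),
\]
so that $aQ'=\lambda\beta Q$ and $|Q(s)|\le e^{\lambda|s|/a}$. Define the entire function
\begin{equation}\label{e:T}
H(z)=(TQ)(z)=\frac1{\sqrt{2\pi a}}\int_{\mathbb R}Q(it)\,e^{(it-z)^2/(2a)}\,dt .
\end{equation}
We let $T$ act on all functions of at most exponential growth which are analytic for $\re s>0$ and continuous for $\re s\ge0$. It has two properties that we need. Below, $Z$ and $Z'$ are independent standard normal variables.
\begin{enumerate}
\item[(T1)] $T$ is injective. Indeed, up to scaling, $e^{-z^2/(2a)}TF(z)$ is the Fourier transform of $F(it)e^{-t^2/(2a)}$.
\item[(T2)] $T$ is a bijection of the entire functions of exponential type, and of the polynomials of each degree. For such $F$, a shift of the contour gives $TF(z)=\E F(z+i\sqrt aZ)$. The inverse map is $F\mapsto\E F(\cdot+\sqrt aZ')$, by the mean value property and the rotation invariance of $Z'+iZ$.
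\end{enumerate}

\begin{lemma}\label{l:H}
The function $H$ has no zeros in $\re z\ge\lambda$. For $\re q\ge0$,
\begin{equation}\label{e:H}
h_q(x)=e^{-(q+\lambda)x-ax^2/2}\,\frac{H(q+\lambda+ax)}{H(q+\lambda)},\qquad\gamma(q)=\frac a\lambda\,\frac{H'(q+\lambda)}{H(q+\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
With $s=it$, put
\[
\Phi(z)=e^{-z^2/(2a)}H(z)=\frac1{\sqrt{2\pi a}}\int_{\mathbb R}Q(s)\,e^{s^2/(2a)-sz/a}\,dt .
\]
This function is bounded on each horizontal line. Passing from $\Phi(z)$ to $\lambda\E\Phi(z+aB)$ replaces $Q$ in the integrand by $\lambda\beta Q=aQ'$. Integration by parts gives
\[
\lambda\E\Phi(z+aB)=z\Phi(z)+a\Phi'(z)=a\,e^{-z^2/(2a)}H'(z).
\]
So $f(x)=\Phi(q+\lambda+ax)$ is a bounded solution of \eqref{e:main}, and $f=f(0)h_q$. If $f(0)=0$, then $\Phi$ vanishes on a half-line and hence everywhere, contrary to (T1). Division by $f(0)$ gives both formulas.
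\end{proof}

\begin{theorem}\label{t:lin}
Let $\omega(x)=ax$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The function $e^{\lambda x+ax^2/2}h_0(x)$ is a polynomial.
\item[(b)] The transform $\gamma$ is rational.
\item[(c)] There are $K\ge1$ and complex numbers $\mu_1,\dots,\mu_K$ with positive real parts, not necessarily distinct, such that $B$ has density
\begin{equation}\label{e:dens}
b(x)=\frac a\lambda\sum_je^{-\mu_jx},\qquad x>0 .
\end{equation}
\end{enumerate}
In that case $v_-(x)$ and $u_-(x)$ are constant multiples of
\begin{equation}\label{e:mult}
e^{-\lambda x-ax^2/2}\;\E\prod_{j=1}^K\big(ax+\lambda+\mu_j+i\sqrt a\,Z\big).
\end{equation}
\end{theorem}

\begin{proof}
We show that each statement holds if and only if $H$ is a polynomial. For (a) this is immediate from \eqref{e:H}.

If $H$ is a polynomial, then \eqref{e:H} gives (b). Conversely, under (b) the function $H'/H$ is rational and vanishes at infinity. Since $H$ is entire, its logarithmic derivative has only simple poles, with positive integer residues. So $H'/H$ is the logarithmic derivative of a polynomial, and $H$ is a polynomial.

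By (T1) and (T2), $H$ is a polynomial if and only if $Q$ is. Now $Q(0)=1$, and $Q$ has no zeros in $\re s\ge0$. So $Q$ is a polynomial if and only if $Q(s)=\prod_{j=1}^K(1+s/\mu_j)$ with $\re\mu_j>0$. This means that $\lambda\beta(s)=a\sum_j(s+\mu_j)^{-1}$, which is (c). Formula \eqref{e:mult} follows from (T2), \eqref{e:vu} and \eqref{e:H}.
\end{proof}

\begin{remark}
Condition (c) says that $\beta$ is rational, that its poles are simple, and that every residue is a positive integer multiple of $a/\lambda$. For exponential claims this is the condition $\sigma\in\mathbb N$. For Erlang claims with two or more phases it never holds. For real $\mu_j$, the expectation in \eqref{e:mult} is a multiple Hermite polynomial; see \cite{BK}.
\end{remark}

We next determine when Keilson's theorem survives the linear rate.

\begin{theorem}\label{t:keilson}
Let $\omega(x)=ax$, and let $\beta$ be a mixture of exponentials. Then $\gamma$ is a mixture of exponentials if and only if \eqref{e:dens} holds for a finite or infinite sequence of positive numbers $\mu_j$, not necessarily distinct. In that case the recovery distribution has density
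\[
\frac a\lambda\sum_je^{-r_jt},
\]
where the numbers $\lambda-r_j$ are the zeros of $H$, repeated according to multiplicity.
\end{theorem}

\begin{proof}
Suppose that $\gamma$ is a mixture. By \eqref{e:H} and Lemma~\ref{l:mero},
\[
\lambda\gamma(q)=a\sum_j\frac1{q+r_j},\qquad r_j>0,
\]
with the $r_j$ as stated. Taking $q=0$ shows that $\sum1/r_j<\infty$. Integration gives $H(\lambda+q)=H(\lambda)\prod_j(1+q/r_j)$, so $H$ has exponential type. By (T1) and (T2), $Q$ extends to an entire function. Hence $\lambda\beta=aQ'/Q$ is meromorphic in $\mathbb C$, and its residues are positive integer multiples of $a$. Lemma~\ref{l:mero}, applied to $\beta$, gives \eqref{e:dens}.

Conversely, assume \eqref{e:dens} with $\mu_j>0$. Then $\sum a/\mu_j=\lambda$ and $Q(s)=\prod_j(1+s/\mu_j)$. Let $Q_n$ be the product of the first $n$ factors, and put $H_n=TQ_n$. On polynomials, with $\partial=d/dz$,
\[
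T=e^{-a\partial^2/2}=\lim_{l\to\infty}\Big(1-\sqrt{\tfrac a{2l}}\,\partial\Big)^l\Big(1+\sqrt{\tfrac a{2l}}\,\partial\Big)^l .
\]
If a real polynomial $p$ has only real zeros, then so has $p+\varepsilon p'$ for real $\varepsilon$ (the Hermite--Poulain theorem). Hence $H_n$ has only real zeros.

The function $Q_n$ belongs to the model which keeps only the first $n$ terms of $\lambda b$. That model has arrival rate at most $\lambda$ and load at most $\rho$. By Lemma~\ref{l:H}, the zeros of $H_n$ are smaller than $\lambda$. So $H_n'(q+\lambda)/H_n(q+\lambda)$ has the form \eqref{e:mix}, which settles the finite case.

In the infinite case $|Q_n(s)|\le e^{\lambda|s|/a}$, so $H_n\to H$ locally uniformly by dominated convergence. Thus $\gamma$ is a pointwise limit of functions of the form \eqref{e:mix}. By \cite[Theorem 2.2]{SSV}, such a limit is a Stieltjes function, that is, a function of the form \eqref{e:mix} plus $C_1+C_2/q$ with $C_1,C_2\ge0$. Both constants vanish, because $\gamma(\infty)=0$ and $\gamma\le1$.
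\end{proof}

\section{Direct approach}\label{s:direct}

We now explain the rational transform in terms of the claims themselves. Assume \eqref{e:dens} with finitely many positive numbers $\mu_1,\dots,\mu_K$. The claims then split into $K$ independent Poisson streams. Claims of type $j$ arrive at rate $a/\mu_j$ and have $\exp(\mu_j)$ sizes.

The \emph{exclusion model} has the same claims and premiums, but no bankruptcy rate. While the surplus is negative, the premium income pays off the unpaid claims, with preemptive priority for the lowest type. Bankruptcy is declared when a claim arrives while another claim of its type is still unpaid.

During a period of negative surplus, the set $X_t$ of unpaid types is a finite Markov chain. From a nonempty set $A$, with $i=\min A$, its transitions are
\[
\begin{array}{ll}
A\to A\setminus\{i\}&\text{at rate }\mu_i,\\[2pt]
A\to A\cup\{j\}&\text{at rate }a/\mu_j,\quad j\notin A,\\[2pt]
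A\to\dagger&\text{at rate }\sum_{j\in A}a/\mu_j .
\end{array}
\]
We stop the chain at $\emptyset$ (recovery) and at $\dagger$ (bankruptcy). Let $E_j$ and $E_j'$ be independent $\exp(\mu_j)$ variables, and put $W_A=\sum_{j\in A}E_j$. The following identity is an intertwining relation of the kind studied by Rogers and Pitman \cite{RP}.

\begin{theorem}\label{t:excl}
Let $\omega(x)=ax$, and assume \eqref{e:dens} with $\mu_1,\dots,\mu_K>0$. If $D_0$ is distributed as $W_A$, then for all $t\ge0$ and all bounded continuous $g$,
\begin{equation}\label{e:inter}
\E\Big[g(D_{t\wedge\tau})\,e^{-a\int_0^{t\wedge\tau}D_s\,ds}\Big]=\sum_{A'\subseteq\{1,\dots,K\}}\Prob_A(X_t=A')\,\E g(W_{A'}).
\end{equation}
For every nonnegative initial capital, the bankruptcy time under the rate $ax$ has the same distribution as the bankruptcy time in the exclusion model.
\end{theorem}

\begin{proof}
Fix $q>0$. Let $\varphi(x)$ be the Laplace transform in $t$, at $q$, of the left-hand side of \eqref{e:inter} when $D_0=x$. Then $\varphi$ is bounded and $q\varphi(0)=g(0)$. Conditioning on the first claim, as in Lemma~\ref{l:main}, gives
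\begin{equation}\label{e:res}
\varphi'(x)=-(q+\lambda+ax)\varphi(x)+\sum_{j=1}^K\frac a{\mu_j}\E\varphi(x+E_j')+g(x).
\end{equation}

Write $\varphi_A=\E\varphi(W_A)$ and $g_A=\E g(W_A)$. Let $A\ne\emptyset$ and $i=\min A$. Integration by parts in $E_i$ gives
\[
\E\varphi'(W_A)=\mu_i(\varphi_A-\varphi_{A\setminus\{i\}}).
\]
The size-biased version of $E_j$ is $E_j+E_j'$. Therefore
\[
a\,\E[W_A\varphi(W_A)]=\sum_{j\in A}\frac a{\mu_j}\E\varphi(W_A+E_j').
\]
So when we put $x=W_A$ in \eqref{e:res} and take expectations, the linear rate cancels exactly the terms with $j\in A$. What remains is
\[
(q+\lambda+\mu_i)\varphi_A=g_A+\mu_i\varphi_{A\setminus\{i\}}+\sum_{j\notin A}\frac a{\mu_j}\varphi_{A\cup\{j\}},\qquad q\varphi_\emptyset=g_\emptyset .
\]
These are the resolvent equations of $X$, with value $0$ at $\dagger$, and they have a unique solution. Hence the two sides of \eqref{e:inter} have the same Laplace transform. Both are right-continuous in $t$, so they are equal.

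Read \eqref{e:inter} as an identity of measures on $[0,\infty)$. Its mass at $0$ shows that recovery by time $t$ has probability $\Prob_A(X_t=\emptyset)$. Its total mass shows that bankruptcy by time $t\wedge\tau$ has probability $\Prob_A(X_t=\dagger)$. So the length and the outcome of a period of negative surplus have the same joint law in both models.

The two models agree while the surplus is nonnegative. Given the past and the type $j$ of the claim which makes it negative, the deficit is distributed as $W_{\{j\}}$. After a recovery both models restart from zero. The bankruptcy times therefore have the same law.
\end{proof}

\begin{example}
Take $a=2$, $\mu_1=2$ and $\mu_2=3$, so that $\lambda=5/3$ and $\rho=13/18$. Then $6H(z)=(z+2)(z+3)-2=(z+1)(z+4)$. Formula \eqref{e:H} gives
\[
h_0(x)=\Big(1+\frac{3x}4\Big)\Big(1+\frac{6x}{17}\Big)e^{-5x/3-x^2},\qquad\gamma(0)=\frac{45}{68}.
\]
In the exclusion model, the recovery probabilities from $\{1\}$ and $\{2\}$ are $84/136$ and $99/136$. Their average with the type probabilities $3/5$ and $2/5$ is again $45/68$.
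\end{example}

\begin{remark}
For exponential claims and integer $\sigma$ there are $\sigma$ identical types, and Theorem~\ref{t:excl} becomes a birthday problem. Give each customer of an $M/M/1$ busy period an independent birthday, uniform on $\sigma$ days. Let $\mathcal A$ be the area under the workload during that busy period. Then $\E e^{-\lambda\mu\mathcal A/\sigma}$ is the probability that no two customers with the same birthday are ever present together.
\end{remark}

\begin{remark}
We leave two questions open. We have not classified the models in which the claims are not exponential and the rate is not linear. For exponential claims and a general rate, we do not know whether a rational $\gamma$ must be a mixture of exponentials. Theorem~\ref{t:slope}(a) covers all rational transforms, whereas Theorem~\ref{t:toda} describes the finite mixtures.
\end{remark}

\section{Appendix: Analysis of the second order differential equation}

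We prove the estimate used in Theorem~\ref{t:slope}(b), with the notation of Section~\ref{s:exp}. The tool is the Pr\"ufer angle of \eqref{e:ode}.

\begin{lemma}\label{l:count}
Let the claims be exponential, and let $\omega$ be nondecreasing and unbounded. Then $\gamma$ extends meromorphically to $\mathbb C$. If moreover $\gamma$ is a mixture of exponentials, then for each $r>0$ the number $n(r)$ of its poles in $[-r,0]$ satisfies
\[
n(r)\le3+\sqrt\alpha\,\ell(r).
\]
\end{lemma}

\begin{proof}
\emph{Continuation.} For $y\ge0$ and $\re q>-\omega(y)$, let $Y_y(\cdot,q)$ solve \eqref{e:ode} with
\[
Y_y(y,q)=1,\qquad Y_y'(y,q)=G(y,q).
\]
This solution is analytic in $q$. For $q>0$, Equation \eqref{e:G} shows that it is a positive multiple of $h_qe^k$. Hence
\[
\lambda\gamma(q)=\frac{Y_y'(0,q)}{Y_y(0,q)} .
\]
This continues $\gamma$ meromorphically to $\re q>-\omega(y)$, and $y\to\infty$ gives the first assertion. The numerator and denominator have no common zero, so the poles in this half-plane are exactly the zeros of $Y_y(0,\cdot)$.

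\emph{The angle.} Fix $r>0$ and choose $y$ with $\omega(y)>r$. For $0\le x\le y$ and $-r\le q\le0$, let $\theta(x,q)$ be the continuous argument of the nonzero vector $(\sqrt\alpha\,Y_y,Y_y')$. Since $G(y,q)>0$, we can normalize it by $0<\theta(y,q)<\pi/2$. Then
\begin{equation}\label{e:angle}
\theta'=(q+c(x))\sin\theta\cos\theta-\sqrt\alpha,\qquad\lambda\gamma(q)=\sqrt\alpha\,\tan\theta(0,q).
\end{equation}

\emph{Lower bound.} For $q=0$, Equation \eqref{e:G} shows that $Y_y$ and $Y_y'$ are positive on $[0,y]$. So $0<\theta(0,0)<\pi/2$. By Lemma~\ref{l:mero}, $\gamma$ is strictly decreasing on every real interval free of poles. By \eqref{e:angle} and continuity, $\theta(0,\cdot)$ is then strictly decreasing on $[-r,0]$. At each pole it takes a value in $\pi/2+\pi\mathbb Z$. Therefore
\begin{equation}\label{e:low}
\theta(0,-r)\ge\big(n(r)-\tfrac12\big)\pi .
\end{equation}

\emph{Upper bound.} Take $q=-r$. Since $c$ is nondecreasing, $[0,y]$ splits into three consecutive, possibly empty intervals, on which respectively
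\[
c-r<-3\sqrt\alpha,\qquad|c-r|\le3\sqrt\alpha,\qquad c-r>3\sqrt\alpha .
\]
On the first interval, $\theta'>0$ wherever $\sin\theta\cos\theta<-1/3$. So $\theta$ cannot cross a level in $3\pi/4+\pi\mathbb Z$ downwards, and its net decrease over this interval is at most $\pi$. The same holds on the third interval, with the levels $\pi/4+\pi\mathbb Z$. The middle interval has length at most $\ell(r)$, and on it $\theta'\ge-\frac52\sqrt\alpha$. Since $\theta(y,-r)<\pi/2$, we obtain
\[
\theta(0,-r)\le\frac\pi2+2\pi+\frac52\sqrt\alpha\,\ell(r).
\]
Together with \eqref{e:low} and $5/(2\pi)<1$, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABEK} H. Albrecher, O.J. Boxma, R. Essifi and R. Kuijstermans, A queueing model with randomized depletion of inventory, \emph{Probab. Engrg. Inform. Sci.} 31 (2017).

\bibitem{AGS} H. Albrecher, H.U. Gerber and E.S.W. Shiu, The optimal dividend barrier in the Gamma--Omega model, \emph{Eur. Actuar. J.} 1 (2011).

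\bibitem{AL} H. Albrecher and V. Lautscham, From ruin to bankruptcy for compound Poisson surplus processes, \emph{ASTIN Bull.} 43 (2013).

\bibitem{BK} P.M. Bleher and A.B.J. Kuijlaars, Integral representations for multiple Hermite and multiple Laguerre polynomials, \emph{Ann. Inst. Fourier} 55 (2005).

\bibitem{BBP} A.A. Borovkov, O.J. Boxma and Z. Palmowski, On the integral of the workload process of the single server queue, \emph{J. Appl. Probab.} 40 (2003).

\bibitem{BEJ} O. Boxma, R. Essifi and A.J.E.M. Janssen, A queueing/inventory and an insurance risk model, arXiv:1510.07610.

\bibitem{DKV} P. Deift, T. Kriecherbauer and S. Venakides, Forced lattice vibrations, Part I, \emph{Comm. Pure Appl. Math.} 48 (1995).

\bibitem{DLSTT} P. Deift, L.-C. Li, H. Spohn, C. Tomei and T. Trogdon, On the open Toda chain with external forcing, arXiv:2012.02244.

\bibitem{GJM} P.W. Glynn, R. Jacobovic and M. Mandjes, Moments of polynomial functionals of spectrally positive L\'evy processes, arXiv:2310.11137.

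\bibitem{KMM} M.J. Kearney, S.N. Majumdar and R.J. Martin, The first-passage area for drifted Brownian motion and the moments of the Airy distribution, arXiv:0706.2038.

\bibitem{Kei} J. Keilson, Exponential spectra as a tool for the study of server-systems with several classes of customers, \emph{J. Appl. Probab.} 15 (1978).

\bibitem{LP} B. Li and Z. Palmowski, Fluctuations of Omega-killed spectrally negative L\'evy processes, arXiv:1603.07967.

\bibitem{Mos} J. Moser, Finitely many mass points on the line under the influence of an exponential potential: an integrable system, in \emph{Dynamical Systems, Theory and Applications}, Lecture Notes in Physics 38, Springer, 1975.

\bibitem{NP} K. Noba and J.-L. P\'erez, Fluctuation theory for spectrally negative L\'evy processes killed by additive functionals, arXiv:2604.19924.

\bibitem{NV} S.P. Novikov and A.P. Veselov, Exactly solvable two-dimensional Schr\"odinger operators and Laplace transformations, arXiv:math-ph/0003008.

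\bibitem{PSZ} F. Peherstorfer, V.P. Spiridonov and A.S. Zhedanov, Toda chain, Stieltjes function, and orthogonal polynomials, \emph{Theoret. and Math. Phys.} 151 (2007).

\bibitem{Pro} C. Profeta, The area under a spectrally positive stable excursion and other related processes, arXiv:2009.01504.

\bibitem{RP} L.C.G. Rogers and J.W. Pitman, Markov functions, \emph{Ann. Probab.} 9 (1981).

\bibitem{SSV} R.L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Vid} M. Vidmar, First passage upwards for state dependent-killed spectrally negative L\'evy processes, arXiv:1803.04885.

\end{thebibliography}
\end{document}
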